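\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cWm}{\mathcal{W}^m}
\newcommand{\cLM}{\mathcal{L}^M}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SAT}{\texttt{SAT}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\SetS}{\texttt{SetSplitting}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the Complexity of Exchanging: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of redistributing the players of $j$ given winning coalitions of a simple game so as to form $j$ losing coalitions, or the other way round. Molinero, Olsen and Serna classified its complexity for games given by a list of their winning, losing, minimal winning or maximal losing coalitions. We give a shorter proof of the classification, valid for every fixed $j\ge 2$. The proof relies on no earlier result other than the \NP-completeness of \SAT.
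\end{abstract}

\section{Introduction}

A rule for accepting or rejecting a proposal is specified by saying which groups of voters are able to pass it. Simple games are the standard model for such rules, see~\cite{TaZw99}.

\begin{definition}
A \emph{simple game} $\Gamma=(N,\cW)$ consists of a finite set $N$ of players and a family $\cW$ of subsets of $N$ that is closed under taking supersets, contains $N$ and does not contain $\emptyset$.
\end{definition}

A \emph{coalition} $S\subseteq N$ is \emph{winning} if it belongs to $\cW$ and \emph{losing} otherwise. We write $\cL$ for the family of losing coalitions, $\cWm$ for the inclusion-minimal members of $\cW$, and $\cLM$ for the inclusion-maximal members of $\cL$. Together with $N$, each of these four families determines the game. A coalition $S$ is encoded by its characteristic vector $\chi(S)\in\{0,1\}^N$.

Exchanges of players between coalitions characterize the weighted games: Taylor and Zwicker~\cite{TaZw99} showed that a game is weighted exactly when no exchange turns a nonempty list of winning coalitions into a list of losing ones. Freixas \emph{et al.}~\cite{FMOS11} analyzed the complexity of testing weightedness and other properties under the four representations. Molinero, Olsen and Serna~\cite{MOS15} then studied exchanges that start from prescribed coalitions. We use their terminology.

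\begin{definition}
A \emph{$j$-trade application} is a sequence of coalitions $(S_1,\dots,S_j,T_1,\dots,T_j)$, not necessarily distinct, such that
\[
\chi(S_1)+\dots+\chi(S_j)=\chi(T_1)+\dots+\chi(T_j),
\]
where all the $S_i$ are winning and all the $T_i$ are losing, or vice versa. A game that has one is called \emph{$j$-trade}.
\end{definition}

\begin{example}
Suppose that a committee wins when it includes a married couple. Two committees consisting of one couple each both become losing when they swap a member. This is a $2$-trade application.
\end{example}

\begin{definition}
Let $\alpha\in\{\cW,\cL,\cWm,\cLM\}$ and $\beta\in\{\cW,\cL\}$. The \emph{$(\alpha,\beta,j)$-trade} problem is the following.
\begin{description}
\item{\tt Input:} A simple game, given by $N$ and the list of its coalitions of type $\alpha$, and coalitions $S_1,\dots,S_j$ of type $\beta$.
\item{\tt Question:} Can $(S_1,\dots,S_j)$ be completed to a $j$-trade application?
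\end{description}
\end{definition}

Our subject is the following classification, displayed in Table~\ref{tab:sum}. (For $j=1$ the answer is always negative.)

\begin{theorem}\label{th:main}
For every fixed $j\ge2$, the $(\alpha,\beta,j)$-trade problem is \NP-complete when $(\alpha,\beta)$ is $(\cWm,\cW)$ or $(\cLM,\cL)$, and it is solvable in polynomial time in the other six cases.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $\beta=\cW$ & $\beta=\cL$\\
\hline
$\alpha=\cW$ & polynomial & polynomial\\
$\alpha=\cWm$ & \NP-complete & polynomial\\
$\alpha=\cL$ & polynomial & polynomial\\
$\alpha=\cLM$ & polynomial & \NP-complete\\
\hline
\end{tabular}
\caption{The $(\alpha,\beta,j)$-trade problem for fixed $j\ge2$.}
\label{tab:sum}
\end{table}

The case $j=2$ is the main result of~\cite[Propositions 2.1--2.4]{MOS15}, and the entry $(\cLM,\cL)$ for general $j$ is \cite[Proposition 3.3]{MOS15}. The work lies in the hard entries. Given a formula with $n$ variables and $m$ clauses, the reduction in~\cite{MOS15} defines a game by two alternative winning conditions. It then has to derive the list that represents the game, through four cases that produce $(n+1)(m+1)$ candidate coalitions. For general $j$ it adds a third winning condition and treats even and odd $j$ separately.

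Here the game is defined by a list of $n+m$ sets, so that derivation disappears. The same winning rule serves for every $j$, with no distinction of parity. We also give short proofs of the other results of~\cite{MOS15}, on fixed parameter tractability and on recognizing $j$-trade games given by $\cW$ or $\cL$.

The ingredients are known. Our list is the one used in the textbook reduction from \SAT{} to \SetS{} (see, for instance,~\cite{Reg12}), a problem shown to be \NP-complete by Lov\'asz~\cite{Lov73}. Freixas \emph{et al.}~\cite{FMOS11} used \SetS{} and duality to prove the hardness of recognizing strong and proper games, whereas in~\cite{MOS15} \SetS{} serves only to obtain an algorithm. The polynomial cases follow the arguments of~\cite{MOS15} and~\cite{FMOS11}, merged into one. What we add is the observation that the textbook list is already an instance of the trade problem, and a choice of coalitions that makes it work for all $j$.

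Section~\ref{sec:two} proves Theorem~\ref{th:main} for two coalitions, keeping $j$ general wherever this costs nothing. Section~\ref{sec:j} completes the general case, and Section~\ref{sec:open} discusses related questions.

\section{The complexity of exchanging two coalitions}\label{sec:two}

It is enough to treat $\beta=\cW$. Indeed, the complements of the losing coalitions of $\Gamma$ are the winning coalitions of a simple game $\Gamma^*$, the \emph{dual} of $\Gamma$. Complementation maps the families $\cW,\cL,\cWm,\cLM$ of $\Gamma$ onto the families $\cL,\cW,\cLM,\cWm$ of $\Gamma^*$, in this order. It preserves $j$-trade applications, since a player lying in $d$ out of $j$ coalitions lies in $j-d$ of their complements. Thus, complementing every coalition of the input carries each column of Table~\ref{tab:sum} to the other.

We begin with the polynomial entries.

\begin{proposition}\label{prop:easy}
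For fixed $j$ and $\alpha\in\{\cW,\cL,\cLM\}$, the $(\alpha,\cW,j)$-trade problem can be solved, and a completion found if there is one, in polynomial time.
\end{proposition}

\begin{proof}
We first list a family $\cF$ with $\cLM\subseteq\cF\subseteq\cL$. If $\alpha$ is $\cL$ or $\cLM$, take the input list. If $\alpha=\cW$, take the losing sets of the form $W\setminus\{p\}$ with $p\in W\in\cW$. These include every maximal losing coalition, since such a coalition wins after gaining a player.

Now search through $\cF^j$ for $(T_1,\dots,T_j)$ with $\sum_i\chi(T_i)\ge\sum_i\chi(S_i)$ coordinatewise. Any completion gives such a tuple by enlarging its coalitions to maximal losing ones. Any such tuple gives a completion by deleting the surplus occurrences of each player.
\end{proof}

The remaining entry is the hard one. Recall that \SAT, the problem of deciding whether a formula in conjunctive normal form is satisfiable, is \NP-complete~\cite{Cook71}.

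\begin{proposition}\label{prop:two}
The $(\cWm,\cW,2)$-trade problem is \NP-complete.
\end{proposition}

\begin{proof}
A completion can be checked against $\cWm$ in polynomial time, so the problem is in \NP. Let $\phi$ be an instance of \SAT{} with variables $x_1,\dots,x_n$, where we may assume $n\ge2$. Let $X$ be the set of the $2n$ literals, and regard clauses as subsets of $X$. The game $\Gamma_\phi$ has players $N=X\cup\{a\}$, with $a$ new, and a coalition wins when it contains one of the sets
\begin{equation}\label{eq:game}
\{x,\neg x\}\quad(x\text{ a variable}),\qquad\quad C\cup\{a\}\quad(C\text{ a clause}).
\end{equation}
The minimal sets in this list form $\cWm$, and are found by pairwise comparison.

Take $S_1=\{x_1,\neg x_1\}$ and $S_2=N\setminus S_1\supseteq\{x_2,\neg x_2\}$. Both are winning, and a completion is a partition of $N$ into two losing coalitions. Write a partition of $N$ as $F\cup\{a\}$ and $X\setminus F$, with $F\subseteq X$. Neither part contains a pair $\{x,\neg x\}$ if and only if $F$ has exactly one literal of each variable, that is, $F$ is the set of false literals of a truth assignment. Neither part contains a set $C\cup\{a\}$ if and only if no clause lies inside $F$. Hence a completion exists if and only if $\phi$ is satisfiable.
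\end{proof}

This proves Theorem~\ref{th:main} for $j=2$. The hard cases become tractable when the input list is short. In~\cite[Proposition 2.5]{MOS15} this is deduced, for $j=2$, from the \SetS{} algorithm of~\cite{LoSa09}. The usual dynamic program for set cover is enough, at the price of a larger base in the exponential.

\begin{proposition}\label{prop:fpt}
For fixed $j$, the $(\cWm,\cW,j)$-trade and $(\cLM,\cL,j)$-trade problems can be solved in time $2^{jk}(k|N|)^{O(1)}$, where $k$ is the number of coalitions in the list representing the game.
\end{proposition}

\begin{proof}
By duality we may assume that the list is $\cWm$. If player $p$ lies in $d_p$ of the given coalitions, we have to choose the set $J_p$ of the $j-d_p$ indices $i$ with $p\notin T_i$. A coalition loses exactly when it omits a player from each $W\in\cWm$. So the choices give a completion exactly when the sets $J_p\times\{W\in\cWm: p\in W\}$, for $p\in N$, cover $\{1,\dots,j\}\times\cWm$. Process the players one by one, storing all the unions obtainable so far. There are at most $2^{jk}$ of them, and each is extended in at most $2^j$ ways per player.
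\end{proof}

\section{The complexity of exchanging $j$ coalitions}\label{sec:j}

Proposition~\ref{prop:easy} immediately gives \cite[Theorems 3.1 and 3.2]{MOS15}, where no coalitions are prescribed.

\begin{theorem}
Let $j$ be fixed. For a game given by $(N,\cW)$ or $(N,\cL)$, one can find a $j$-trade application, or determine that there is none, in polynomial time.
\end{theorem}

\begin{proof}
By duality we may assume that $\cW$ is given. Apply Proposition~\ref{prop:easy} to each of the $|\cW|^j$ tuples of winning coalitions.
\end{proof}

To extend the hardness result we keep the winning rule and choose other coalitions.

\begin{proposition}\label{prop:j}
For every fixed $j\ge2$, the $(\cWm,\cW,j)$-trade problem is \NP-complete.
\end{proposition}

\begin{proof}
Membership in \NP{} is as before. Let $\phi$ and $X$ be as in the proof of Proposition~\ref{prop:two}, and let $X^+$ and $X^-$ be the sets of positive and negative literals in $X$. Form $\Gamma_\phi$ by~\eqref{eq:game} after adding variables $y_1,\dots,y_j$ that occur in no clause, and take the winning coalitions
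\[
S_1=X^+\cup\{a,y_1,\neg y_1\},\qquad S_i=X^-\cup\{y_i,\neg y_i\}\quad(2\le i\le j).
\]

Suppose that $T_1,\dots,T_j$ is a completion. For each $r$, the literals $x_r$ and $\neg x_r$ occur $j$ times in total and no $T_i$ contains both, so every $T_i$ contains exactly one. The coalition $T_i$ that contains $a$ is losing, so it contains no clause. Making the literals of $T_i\cap X$ false therefore satisfies $\phi$.

Conversely, let $F\subseteq X$ be the set of false literals of a satisfying assignment. Take $F\cup\{a\}$, $X\setminus F$ and $j-2$ copies of $X^-$, and add $y_i$ and $\neg y_{i+1}$ to the $i$th of these sets, with indices modulo $j$ (the cyclic shift of \cite[Example 1.6]{MOS15}). As in $S_1,\dots,S_j$, the members of $X^-$ occur $j-1$ times and all other players once. None of the resulting coalitions contains a complementary pair, since $j\ge2$, and the only one containing $a$ contains no clause. So they are all losing.
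\end{proof}

Propositions~\ref{prop:easy} and~\ref{prop:j} give the column $\beta=\cW$ of Table~\ref{tab:sum}, and duality gives the other one. This completes the proof of Theorem~\ref{th:main}.

\section{Related problems}\label{sec:open}

The linear length of the list~\eqref{eq:game} also yields a lower bound. Under the Exponential Time Hypothesis, \texttt{3-SAT} with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$~\cite{IPZ01}. Our games have $k\le n+m+j$ minimal winning coalitions. Hence, under that hypothesis and for fixed $j\ge2$, neither of the two hard problems can be solved in time $2^{o(k)}|N|^{O(1)}$. One may ask for the best base of the exponential in Proposition~\ref{prop:fpt}, as a function of $j$.

Our reduction depends on the coalitions being prescribed. The game $\Gamma_\phi$ is $2$-trade whether or not $\phi$ is satisfiable, because two complementary pairs can swap a literal. It therefore says nothing about recognizing $j$-trade games from $\cWm$ or $\cLM$, a separate question raised in \cite[Section 4]{MOS15}.

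\end{document}
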